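# Selecting a linear model from a vanishing fraction of the sample: $V$-fold extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to choose the best model for an estimator that will be trained on $N$ observations. Let $D^\star$ be $N$ times the first-order excess risk of the best model. It plays the role of the oracle dimension.

For regular histograms in random-design regression, we prove two minimax lower bounds. Asymptotically optimal selection requires of order $N/\sqrt{D^\star}$ observations, and also $D^\star N^{-o(1)}$ observations when the design is unknown.

We then define "$V$-fold extrapolation", which only uses training errors on a bounded number of subsamples. For every $\delta>0$, it is asymptotically optimal with $N^{\delta}(N/\sqrt{D^\star}+D^\star)$ observations. This holds for polynomial collections of linear models of dimension at most $N^{1-\delta}$, under boundedness, leverage and noise conditions, with no assumption on the decay of the bias. It covers least squares, and smooth, locally strongly convex contrasts such as the logistic one when the projections onto the models are bounded from $L^\infty$ to $L^p$. Without that last condition, the second term becomes $(D^\star)^{3/2}$ and the dimensions must be at most $N^{2(1-\delta)/3}$.

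For histograms with $D^\star\approx N^\alpha$, the number of observations needed is thus $N^{\max(1-\alpha/2,\,\alpha)+o(1)}$. For the 0–1 loss, we give a problem where no polynomial saving is possible.

## 1. Introduction

Cross-validation estimates the risk of an estimator trained on part of the data. It therefore tunes the model for the size of its training sets, and is efficient in linear regression when this size is equivalent to the sample size (Shao [22]). Arlot [2] proved that $V$-fold cross-validation with bounded $V$ loses a constant factor on a simple histogram problem. He also showed that $V$-fold penalization, which extends a correction of Burman [8], removes this loss. Arlot and Lerasle [3] obtained the corresponding result for every $V$ in density estimation.

A central idea of [2] is that the size of the training sets can be chosen independently of the amount of penalization. Still, all these procedures use the whole sample for each candidate model. In this article, we ask how far this decoupling can go. The final estimator will be trained on $N$ observations, but the model must be chosen from $n\ll N$ of them. *How small can $n$ be, if the leading constant of the oracle inequality has to tend to one?* The question arises when each fit is expensive, and when the model is chosen before most of the data are collected.

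The usual approach assumes a law for the risk and extrapolates it. Examples are the rescaled bandwidths of Marron [19] and Hall and Robinson [13], fitted learning curves (Cortes *et al.* [10]), and the spline tuning of Bay and Yearick [4]. The recent work [25] points out that such extrapolation can be unstable, and predicts accuracy from a pilot sample by other means. No law is assumed here.

The closest theoretical results concern the best risk achievable within one linear model. Dicker [11] and Kong and Valiant [17] estimate it with fewer observations than the dimension. Their guarantees need a known covariance or a well-specified model with a structured design. They cover the squared loss, and in [17] classification with Gaussian covariates; general losses are left open there. Model selection is more demanding. It requires an accuracy $o(D^\star/N)$, often far below $1/\sqrt n$, simultaneously over many misspecified models.

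In Sect. 2, we prove two lower bounds for regular histograms. The first, $N/\sqrt{D^\star}$, holds in a neighbourhood of every bounded, nondegenerate distribution for which $D^\star$ grows polynomially (Thm. 1). The second, $D^\star N^{-o(1)}$, is the price of not knowing the design (Thm. 2).

In Sect. 3, we define $V$-fold extrapolation. It interpolates the training error by a polynomial in the inverse sample size, and evaluates this polynomial at $-1/N$. Our main result (Thm. 3) is an oracle inequality with leading constant tending to one and remainder $N^{1+\delta}/n^2$. It holds for linear models and smooth convex contrasts under the assumptions of Sect. 2.1. For histograms it matches the exponents of both lower bounds. In the example of [2], the exponent is $5/6$.

The main difficulty is that the estimators are nonlinear and their dimension may be almost $n$. The bias of the training error then has to be removed to an arbitrarily high order.

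The results are discussed in Sect. 4. Probabilistic tools are given in App. A and proofs in App. B.

## 2. How much data does model selection need?

### 2.1. General framework

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be i.i.d. with law $P$, and let $P_k$ be the empirical distribution of the first $k$ of them. The contrast is $\gamma(t,(x,y))=\rho(t(x),y)$. We write $s$ for the minimizer of $P\gamma$ over all predictors, and $l(s,t)=P\gamma(t)-P\gamma(s)$ for the excess loss.

Each model $S_m$, $m\in\mathcal M_N$, is a vector space of functions of dimension $D_m\geq 1$. The minimizers over $S_m$ of $P\gamma$ and of $P_N\gamma$ are denoted by $s_m$ and $\widehat s_m$. A *rule based on $n$ observations* is a function $\widehat m$ of $Z_1,\dots,Z_n$ and of an independent random variable. Its performance is the loss of $\widehat s_{\widehat m}$, which is trained on all $N$ observations.

Primes denote derivatives of $\rho$ in its first argument. We assume that there are positive constants $A$, $\Lambda$, $(\Lambda_j)_{j\geq 0}$ such that, for every $m$ and $y$:

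- **(Ac)** Smooth contrast: $\rho(\cdot,y)$ is nonnegative and $C^\infty$, with $0\le\rho''\le\Lambda$. On $[-A-1,A+1]$, we have $\rho''\ge1/\Lambda$ and $|\rho^{(j)}|\le\Lambda_j$ for every $j$.
- **(Ab)** Bounded targets: $s$ and $s_m$ exist, and $\|s\|_\infty,\|s_m\|_\infty\le A$.
- **(An)** Noise bounded from below: $\mathbb E[\rho'(s_m(X),Y)^2\mid X]\ge1/\Lambda$.
- **(Aℓ)** Bounded leverage: $\|u\|_\infty^2\le\Lambda D_m\,\mathbb E[u(X)^2]$ for every $u\in S_m$.

Let $\Pi_mf$ be the minimizer over $u\in S_m$ of $\mathbb E[\rho''(s_m(X),Y)(f(X,Y)-u(X))^2]$. The next condition is optional.

- **(Aπ)** Stable projections: $\|\Pi_mf\|_{L^p(P)}\le\Lambda_p\|f\|_\infty$ for every integer $p\geq 2$ and every bounded $f$.

We put
$$\nu=1\ \text{ if }\rho(z,y)=(z-y)^2\text{ or (Aπ) holds},\qquad \nu=3/2\ \text{ otherwise.}$$
Finally we assume, for some $\delta\in(0,1)$:

- **(P)** $\operatorname{Card}(\mathcal M_N)\le N^\Lambda$, and $D_m^\nu\le N^{1-\delta}$ for every $m$.

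We call (Ac), (Ab), (An), (Aℓ) and (P) the *standing assumptions*.

Let $\varphi=(\varphi_1,\dots,\varphi_{D_m})$ be a basis of $S_m$ with $\mathbb E[\rho''(s_m(X),Y)\varphi(X)\varphi(X)^\top]=I$. Define
$$b_m=l(s,s_m),\qquad v_m=\tfrac12\,\mathbb E\big[\rho'(s_m(X),Y)^2|\varphi(X)|^2\big],$$
$$R(m)=b_m+\frac{v_m}N,\qquad D^\star=N\min_{m\in\mathcal M_N}R(m).$$
By (Ac) and (An), the ratio $v_m/D_m$ is bounded above and below. The first-order risk $R(m)$ describes the loss of all the models simultaneously.

**Proposition 1.** *Under the standing assumptions, with probability at least $1-K_1N^{-2}$, every $\widehat s_m$ exists, is unique and satisfies*
$$|l(s,\widehat s_m)-R(m)|\le N^{-\delta/4}R(m)+N^{\delta/2-1}.\tag{1}$$
*The constant $K_1$ only depends on $\delta$ and the constants in the assumptions.*

### 2.2. The histogram regression case

In this subsection, $\rho(z,y)=(z-y)^2$ and $X$ has a density on $[0,1]$ with values in $[1/2,2]$. We take $\mathcal M_N=\{1,\dots,D_{\max}\}$ with $D_{\max}\le N^{1-\delta}$, and $S_m$ is the space of regular histograms with $m$ bins. Then $v_m$ is the sum over the bins $I$ of $\operatorname{Var}(Y\mid X\in I)$. The standing assumptions hold when $Y$ is bounded and $\operatorname{Var}(Y\mid X)$ is bounded from below.

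**Theorem 1.** *Let $C>1$ and $A,\sigma_{\min},\delta>0$. There are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $P_0$ be any distribution as above with $|Y|\le A$, $\operatorname{Var}(Y\mid X)\ge\sigma_{\min}^2$ and $N^\delta\le D^\star(P_0)\le N^{-\delta}D_{\max}$.*

*For every rule based on $n\le cN/\sqrt{D^\star(P_0)}$ observations, there is a distribution $P$ with the same design as $P_0$, satisfying*
$$\tfrac12\le \frac{dP}{dP_0}\le\tfrac32\qquad\text{and}\qquad D^\star(P_0)\le D^\star(P)\le D^\star(P_0)/c,$$
*under which, with probability at least $1/3$,*
$$l(s,\widehat s_{\widehat m})\ge C\inf_{m\in\mathcal M_N}l(s,\widehat s_m).$$

This bound decreases with $D^\star$. When $D^\star$ exceeds $N^{2/3}$, a second obstruction takes over.

**Theorem 2.** *For every $\delta>0$, there are $\kappa(\delta)>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $D$ be an integer with $N^{2/3}\le D\le D_{\max}/2$.*

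*For every rule based on $n\le DN^{-\delta}$ observations, there is a distribution as above, with $|Y|\le2$, $\operatorname{Var}(Y\mid X)\ge3/4$ and $D\le D^\star\le2D$, under which, with probability at least $1/3$,*
$$l(s,\widehat s_{\widehat m})\ge(1+\kappa(\delta))\inf_{m\in\mathcal M_N}l(s,\widehat s_m).$$

Two comments are in order.

- Both theorems apply to every rule, whatever its computational cost. In Thm. 1, the rule may even know $P_0$, and hence the design.
- The proof of Thm. 1 uses the random signs of minimax testing (Ingster and Suslina [14]). The proof of Thm. 2 matches moments of the bin probabilities, as Wu and Yang [24] do for the entropy. A related cost of an unknown covariance appears in [17].

## 3. An algorithm attaining these bounds: $V$-fold extrapolation

### 3.1. Definition

Up to a term independent of $m$, the training error on $k$ observations is about $b_m-v_m/k$, whereas $R(m)=b_m+v_m/N$. This symmetry is classical; see for instance Amari and Murata [1]. It suggests extrapolating the training error to $k=-N$.

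**Algorithm 1** ($V$-fold extrapolation). *The parameters are $V\ge2$ and a maximal dimension $D_0$.*

1. Keep the models in $\widehat{\mathcal M}=\{m\in\mathcal M_N: D_m\le D_0\}$, which is assumed nonempty.
2. For $j=1,\dots,V$, fix $j$ disjoint blocks of size $n_j=\lfloor n/j\rfloor$ in $\{1,\dots,n\}$.
3. For each $m\in\widehat{\mathcal M}$, let $T_j(m)$ be the average over these $j$ blocks $B$ of the training errors $\inf_{t\in S_m}n_j^{-1}\sum_{i\in B}\gamma(t,Z_i)$.
4. Choose $\widehat m\in\widehat{\mathcal M}$ minimizing
$$\operatorname{crit}(m)=\sum_{j=1}^Vw_jT_j(m),\qquad w_j=\prod_{i\ne j}\frac{1/n_i+1/N}{1/n_i-1/n_j}.$$

Thus $\operatorname{crit}(m)$ is the value at $-1/N$ of the polynomial interpolating the points $(1/n_j,T_j(m))$. The algorithm needs no validation error, no Hessian and no estimate of the noise level.

**Remark 1.** Cancelling bias by combining several sample sizes is the generalized jackknife (Schucany, Gray and Owen [21]). For its use in functional estimation, see Jiao and Han [15] and the review in Koltchinskii and Li [16]. Here it has to be justified for a minimum over up to $nN^{-\delta}$ parameters, with fluctuations of order $\sqrt{D_m}/n$.

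### 3.2. Oracle inequality and asymptotic optimality

**Theorem 3.** *For every $\delta\in(0,1)$, there is an integer $V_0(\delta)$ with the following property. Suppose that the standing assumptions hold, and let $n\le N$. Run Algorithm 1 with either*

*(i) a fixed $V\ge V_0(\delta)$ and $D_0=(nN^{-\delta})^{1/\nu}$, or*

*(ii) $V=2$ and $D_0=n^3N^{-2-\delta}$, provided that $\nu=1$.*

*Then, with probability at least $1-K_2N^{-2}$,*
$$l(s,\widehat s_{\widehat m})\le\big(1+N^{-\delta/5}\big)\inf_{m\in\widehat{\mathcal M}}l(s,\widehat s_m)+\frac{N^{1+\delta}}{n^2}.\tag{2}$$
*Assume moreover that*
$$n\ge N^{2\delta}\Big(\frac N{\sqrt{D^\star}}+(D^\star)^\nu\Big),\tag{3}$$
*and, in case (ii), that $D^\star\le N^{2/5}$. Then, on the same event,*
$$l(s,\widehat s_{\widehat m})\le\big(1+N^{-\delta/5}\big)\inf_{m\in\mathcal M_N}l(s,\widehat s_m).\tag{4}$$
*The constant $K_2$ only depends on $\delta$, $V$ and the constants in the assumptions.*

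We comment on the assumptions.

1. (Ac) holds for least squares with bounded $Y$ and for the logistic contrast. The noise may be heteroscedastic. The models may be misspecified and non-nested, and nothing is assumed on the decay of $b_m$.
2. For least squares, (Aπ) is not needed. All linear models satisfying (Ab) and (Aℓ) are covered with $\nu=1$.
3. (Aπ) holds for histograms, because $\Pi_mf$ is then a weighted average of $f$ on each bin.
4. (Aπ) also holds when the $L^p$ and $L^2$ norms are equivalent on $S_m$, uniformly in $m$, because $\Pi_m$ is bounded on $L^2$. An example is the span of independent, centered, uniformly bounded covariates of unit variance.
5. When $D^\star\le\sqrt N$, the first term of (3) dominates even if $\nu=3/2$.

Together, the three theorems give the exact exponent for histograms.

**Corollary 1.** *Let $\alpha\in(0,1)$ and consider the setting of Sect. 2.2 with $D_{\max}=\lfloor N^{(1+\alpha)/2}\rfloor$. Let $\mathcal P_N(\alpha)$ be the set of distributions in that setting with $|Y|\le2$, $\operatorname{Var}(Y\mid X)\ge1/2$ and $N^\alpha/\ln N\le D^\star\le N^\alpha\ln N$. Let $n=\lfloor N^\tau\rfloor$ with $\tau\in(0,1]$.*

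- *If $\tau>\max(1-\alpha/2,\alpha)$, Algorithm 1 with suitable $V$ and $D_0$ satisfies $l(s,\widehat s_{\widehat m})/\inf_ml(s,\widehat s_m)\to1$ in probability, uniformly over $\mathcal P_N(\alpha)$.*
- *If $\tau<\max(1-\alpha/2,\alpha)$, no rule based on $n$ observations does.*

The problem of [2, Thm. 1] has $s(x)=x$ and a uniform design, so that $\alpha=1/3$. The critical size is then $N^{5/6}$, and by case (ii) this exponent is already reached with $V=2$.

The critical exponent is smallest at $\alpha=2/3$, where it equals $2/3$. Hence, over these classes, $n$ observations cannot tune histograms for a sample size beyond $n^{3/2+o(1)}$, and the exponent $3/2$ is sharp.

## 4. Discussion

### 4.1. Extrapolation as penalization

For $V=2$ and $n$ even,
$$\operatorname{crit}(m)=T_1(m)+\Big(1+\frac nN\Big)\big(T_1(m)-T_2(m)\big).$$
This is a penalized empirical risk. At first order, the penalty is $(1+n/N)v_m/n$, whereas the ideal penalty for sample size $n$ is $2v_m/n$. In the language of [2], the overpenalization factor is $(1+n/N)/2$.

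It lies just above $1/2$, which corresponds to the minimal penalty of Birgé and Massart [5]. The penalty must therefore be accurate within a relative error $o(n/N)$. First-order unbiasedness, which is enough when $n=N$, does not guarantee this.

### 4.2. Other contrasts

Thm. 3 does not extend to the 0–1 loss.

**Proposition 2.** *Let $X$ be uniform on $[0,1]$ and $Y\in\{-1,1\}$. Consider the two majority-vote classifiers trained on $N$ observations, on the regular partitions with $\lfloor\sqrt N\rfloor$ and $2\lfloor\sqrt N\rfloor$ bins. For every $\delta\in(0,1)$, there is $\kappa>0$ such that the following holds for large $N$.*

*For every rule based on $n\le N^{1-\delta}$ observations, there is a distribution under which, with probability at least $1/3$, the excess misclassification risk of the selected classifier is at least $1+\kappa$ times that of the other.*

### 4.3. Open questions

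Our results determine exponents. They do not determine the factors $N^{o(1)}$, and we have not studied moderate sample sizes. The value of $V_0(\delta)$ given by the proof is very large and has not been optimized. We also do not know whether $\nu=3/2$ can be improved when (Aπ) fails.

## Appendix A. Probabilistic tools

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. In this appendix, $L$ is a numerical constant.

**Efron–Stein inequality for moments** ([6, Thm. 2] and Jensen's inequality). Let $W$ be a function of independent variables $Z_1,\dots,Z_k$. Let $W_{(i)}$ be its value when $Z_i$ is replaced by an independent copy $Z_i'$. For $p\ge2$,
$$\|W-\mathbb EW\|_p\le L\sqrt p\,\Big\|\Big(\sum_i(W-W_{(i)})^2\Big)^{1/2}\Big\|_p.\tag{5}$$

**Matrix Bernstein inequality** [23]. Let $\xi_i$ be i.i.d. centered $d_1\times d_2$ matrices with $\|\xi_i\|\le B$ and $\|\mathbb E\xi_i\xi_i^\top\|\vee\|\mathbb E\xi_i^\top\xi_i\|\le\sigma^2$. With probability at least $1-(d_1+d_2)e^{-x}$,
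$$\Big\|\frac1k\sum_{i=1}^k\xi_i\Big\|\le\sigma\sqrt{\frac{2x}k}+\frac{Bx}k.\tag{6}$$

**Hanson–Wright inequality** [20]. Let $e$ have independent centered coordinates bounded by $B$, and let $M$ be an orthogonal projector of rank $D$. With probability at least $1-2e^{-x}$,
$$|e^\top Me-\mathbb E[e^\top Me]|\le LB^2(\sqrt{Dx}+x).\tag{7}$$

**Schur's inequality.** Let $M_{ri}=x_r\cdot y_i$ for some vectors $x_r$ and $y_i$. For every matrix $B$, the entrywise product satisfies
$$\|M\circ B\|\le\max_r|x_r|\,\max_i|y_i|\;\|B\|.\tag{8}$$
Indeed, $f^\top(M\circ B)g=\sum_\lambda\sum_{r,i}(f_rx_{r\lambda})B_{ri}(g_iy_{i\lambda})$. Bound each inner sum using $\|B\|$, then apply the Cauchy–Schwarz inequality in $\lambda$.

## Appendix B. Proofs

### B.1. Notations

The letter $L$ now denotes a constant depending only on the fixed parameters of the statement being proved. It may change from line to line. We may assume that $N$ is large, since small values are covered by enlarging $K_1$ and $K_2$.

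We use the stochastic domination of Erdős, Knowles and Yau [12]. An event is *overwhelming* if its complement has probability at most $L_CN^{-C}$ for every $C$. We write $W\prec w$, or $W=O_\prec(w)$, if the event $\{|W|\le N^\epsilon w\}$ is overwhelming for every $\epsilon>0$. This is always meant uniformly over models and other indices. The letter $\Upsilon$ denotes any nonnegative variable with $\Upsilon\prec1$.

The relation $\prec$ is stable under finite sums and products, and under maxima of $N^L$ variables. If $|W|\le N^L$ and $w\ge N^{-L}$, it is equivalent to $\|W\|_p\le L_{p,\epsilon}N^\epsilon w$ for all $p$ and $\epsilon$. In that case it passes to conditional expectations, and (5) gives
$$\sum_i(W-W_{(i)})^2\prec w^2\quad\Longrightarrow\quad W-\mathbb EW\prec w.\tag{9}$$

Fix a model $m$ and a sample size $k$, and write $D=D_m$. Put
$$\eta=\sqrt{D/k},\qquad \zeta=\eta\ \text{ if }\nu=1,\qquad \zeta=\eta+\sqrt D\,\eta^2\ \text{ if }\nu=3/2.$$
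Let $\widehat s_{m,k}$ minimize $P_k\gamma$ over $S_m$. As in [2], let
$$p_1=P\big(\gamma(\widehat s_{m,k})-\gamma(s_m)\big),\qquad p_2=P_k\big(\gamma(s_m)-\gamma(\widehat s_{m,k})\big).$$

The upper bounds rest on the next result, which is proved in Sect. B.5.

**Proposition 3.** *Under the standing assumptions, for each $m$ there is a deterministic polynomial $Q_m$ of degree less than $V_0(\delta)$ with the following property. Let $k\le N$ satisfy $D^\nu\le LkN^{-\delta}$, so that $\zeta\le LN^{-\delta/2}$. Then $\widehat s_{m,k}$ exists and is unique on an overwhelming event, and*
$$Q_m(1/k)-v_m/k\prec\zeta D/k,\tag{10}$$
$$p_1-p_2\prec\zeta D/k,\tag{11}$$
$$p_2-Q_m(1/k)\prec(\sqrt D+Db_m)/k.\tag{12}$$

Concentration of $p_2$ at the scale $\sqrt D/k$ is the Wilks phenomenon of Boucheron and Massart [7]. What matters here is that the centering is one polynomial of bounded degree, the same for all $k$.

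### B.2. Proofs of Prop. 1 and Thm. 3

Put $\epsilon=\delta/20$. Recall that $D_m/N\le LR(m)$ and $b_m\le R(m)$. For $n\le N$, the inequality $xy\le N^{-\delta/3}x^2+N^{\delta/3}y^2$ gives
$$N^\epsilon\Big(\frac{\sqrt{D_m}}n+\sqrt{\frac{b_m}n}+N^{-\delta/2}R(m)\Big)\le N^{-\delta/4}R(m)+\frac{N^{1+\delta/2}}{n^2}.\tag{13}$$

**Proof of Prop. 1.** Take $k=N$ in Prop. 3. Since $l(s,\widehat s_m)=b_m+p_1$, we get
$$l(s,\widehat s_m)-R(m)\prec\sqrt{D_m}/N+N^{-\delta/2}R(m).$$
Apply (13) with $n=N$ and a union bound over $\mathcal M_N$. ∎

**Proof of Thm. 3.** In both cases, $D_m^\nu\le nN^{-\delta}$ for $m\in\widehat{\mathcal M}$. In particular $n\ge N^\delta$, so the ratios $n/n_j$ tend to $j$. It follows that $\sum_j|w_j|\le L$. Also $\sum_jw_j=1$.

On a block of size $k$, with empirical distribution written $P_k$, the training error is
$$P_k\gamma(s)+b_m+(P_k-P)\big(\gamma(s_m)-\gamma(s)\big)-p_2.$$
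We have $\mathbb E[\rho'(s(X),Y)\mid X]=0$, so (Ac) gives $\mathbb E[(s_m-s)^2(X)]\le2\Lambda b_m$. Moreover $|\gamma(s_m)-\gamma(s)|\le L|s_m-s|$. By Bernstein's inequality, the third term is $O_\prec(\sqrt{b_m/k}+1/k)$.

Using (12), there is thus a variable $\widehat c$, which does not depend on $m$, such that
$$\operatorname{crit}(m)-\widehat c-b_m+\sum_jw_jQ_m(1/n_j)\prec\frac{\sqrt{D_m}}n+\sqrt{\frac{b_m}n}+N^{-\delta}b_m.\tag{14}$$
We claim that
$$\sum_jw_jQ_m(1/n_j)+\frac{v_m}N\prec N^{-\delta/2}\frac{D_m}N.\tag{15}$$

In case (i), interpolation is exact, so the sum equals $Q_m(-1/N)$. The polynomial $z\mapsto Q_m(z)-v_mz$ has degree less than $V$. By (10), it is $O_\prec(N^{-\delta/2}D_m/N)$ at the $V$ points $1/\lfloor N/j\rfloor$. The Lagrange weights from these points to $-1/N$ are bounded, which gives (15).

In case (ii), $\sum_jw_jv_m/n_j=-v_m/N$. By (10), the left side of (15) is $O_\prec((D_m/n)^{3/2})$. The choice of $D_0$ ensures that $(D_m/n)^{3/2}\le N^{-\delta/2}D_m/N$.

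Combining (13), (14) and (15), on an overwhelming event, for all $m\in\widehat{\mathcal M}$,
$$|\operatorname{crit}(m)-\widehat c-R(m)|\le N^{-\delta/4}R(m)+\frac{N^{1+\delta/2}}{n^2}.\tag{16}$$
With (1) and the definition of $\widehat m$, this gives, for all $m\in\widehat{\mathcal M}$,
$$l(s,\widehat s_{\widehat m})\le(1+LN^{-\delta/4})\,l(s,\widehat s_m)+LN^{1+\delta/2}/n^2.$$
Inequality (2) follows.

Now assume (3). The additive terms in (1) and (16) are then at most $N^{-\delta}\min_mR(m)$. A minimizer $m^\star$ of $R$ satisfies $D_{m^\star}\le LD^\star$. In case (i), (3) shows that $m^\star\in\widehat{\mathcal M}$. The same is true in case (ii), because
$$D_0\ge N^{1+5\delta}(D^\star)^{-3/2}\ge N^{5\delta}D^\star.$$
Hence $R(\widehat m)\le(1+LN^{-\delta/4})R(m^\star)$. Applying (1) to every model of $\mathcal M_N$ gives (4). ∎

### B.3. Proofs of Thm. 1, Thm. 2 and Cor. 1

Given an integer $D$, we call *cells* the intervals $I_1,\dots,I_D$ of the regular partition of $[0,1]$. The function $h$ equals $1$ on the left half of each cell and $-1$ on its right half.

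All the distributions below satisfy $D^\star\ge N^\delta$. By Prop. 1, $l(s,\widehat s_m)=(1+o(1))R(m)$ for all $m$ with probability $1-o(1)$, uniformly over these distributions. It is therefore enough to work with $R$.

**Proof of Thm. 1.** Let $s_0$ and $\sigma_0^2$ be the conditional mean and variance of $Y$ under $P_0$. Let $m_0$ minimize $R$ under $P_0$, and put $R_0=D^\star(P_0)/N$ and $c_1=\sigma_{\min}^2/2$. Since $m_0\le NR_0/c_1$, there is a multiple $D$ of $m_0$ with
$$8CNR_0/c_1\le D\le9CNR_0/c_1.$$
For large $N$, we have $2D\le D_{\max}$. Put $R_1=R_0+2A^2D/N$ and $\theta=8\sqrt{CR_1}$. For $\omega\in\{-1,1\}^D$, define
$$\frac{dP_\omega}{dP_0}(x,y)=1+\theta\,\omega_\lambda h(x)\,\frac{y-s_0(x)}{\sigma_0^2(x)},\qquad x\in I_\lambda.$$

Since $\theta\to0$, this density lies in $[1/2,3/2]$. The design is unchanged, the conditional variance is at least $c_1$, and the regression function is $s_0+\theta\omega_\lambda h$ on $I_\lambda$. Under $P_0$ and every $P_\omega$, we have $c_1m\le v_m\le A^2m$. Therefore
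$$m\ge D/2\quad\Longrightarrow\quad R(m)\ge4CR_0.\tag{17}$$

Under $P_\omega$, we have $R(2D)\le R_1$, because $S_{2D}$ contains both $S_{m_0}$ and the perturbation.

Now let $m<D/2$, and let $t_0\in S_{m_0}$ be the projection of $s_0$. At least $D/2$ cells lie within a single bin of $S_m$. On such a cell, $t_0$ and the elements of $S_m$ are constant. So the $L^2(P_0)$ distance from $t_0+\theta\sum_\lambda\omega_\lambda h\mathbf 1_{I_\lambda}$ to $S_m$ is at least $\theta/2$. Since $s_0$ is within $\sqrt{R_0}\le\theta/4$ of $t_0$, we obtain under $P_\omega$
$$m<D/2\quad\Longrightarrow\quad R(m)\ge\theta^2/16=4CR_1.\tag{18}$$
In particular, $D^\star(P_0)\le D^\star(P_\omega)\le NR_1\le LD^\star(P_0)$.

Let $\overline P$ be the average of $P_\omega^{\otimes n}$ over uniform signs, and put $t_\lambda=\int_{I_\lambda}\sigma_0^{-2}dP_0\le L/D$. Then
$$1+\chi^2(\overline P,P_0^{\otimes n})=\mathbb E_{\omega,\omega'}\Big(1+\theta^2\sum_\lambda\omega_\lambda\omega'_\lambda t_\lambda\Big)^n\le\prod_\lambda\cosh(n\theta^2t_\lambda)\le\exp\Big(\frac{Ln^2D}{N^2}\Big).$$
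For $c$ small enough, the total variation distance between $\overline P$ and $P_0^{\otimes n}$ is at most $1/10$.

So either $\widehat m\ge D/2$ has probability at least $0.45$ under $P_0$, or $\widehat m<D/2$ has probability at least $0.45$ under some $P_\omega$. We conclude by (17) or (18). ∎

**Proof of Thm. 2.** The assumptions force $\delta\le1/3$, and we may take $n=\lfloor DN^{-\delta}\rfloor$, which tends to infinity. Let $J=\lceil1/\delta\rceil$ and let $w$ be uniform on $[1,2]$. The function $w$ is not in the span of $w^2,\dots,w^J$. So there is a polynomial $\psi$, with $|\psi|\le1$ on $[1,2]$, such that
$$\mathbb E[w^j\psi(w)]=0\quad(2\le j\le J),\qquad \kappa_0:=\mathbb E[w\psi(w)]/\mathbb E[w]>0.$$

*Two priors.* Under the prior $\pi_\pm$, the pairs $(w_\lambda,\theta_\lambda)$, $1\le\lambda\le D$, are i.i.d. and $w_\lambda$ is uniform on $[1,2]$. Given $w_\lambda$, the variable $\theta_\lambda$ takes each of the values $1/2$ and $-1/2$ with probability $(2D/N)(1\pm\psi(w_\lambda))$. It is zero otherwise.

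Given these parameters, the density of $X$ is proportional to $w_\lambda$ on $I_\lambda$. On $I_\lambda$, we set $Y=(-1)^\lambda+\xi$, where $\xi\in\{-1,1\}$ has conditional mean $\theta_\lambda h(X)$.

*The risks.* We have $v_D=D$, $b_D=\sum_\lambda w_\lambda\theta_\lambda^2/\sum_\lambda w_\lambda$, $v_{2D}=2\sum_\lambda(1-\theta_\lambda^2)$ and $b_{2D}=0$. Since $D^2/N\to\infty$, Chebyshev's inequality gives, in $\pi_\pm$-probability,
$$NR(D)/D\to2\pm\kappa_0,\qquad NR(2D)/D\to2.$$

Every other model satisfies $NR(m)\ge9D/4$. For $m\ge3D$, this follows from $v_m\ge3m/4$.

For $m<3D$ not divisible by $D$, the fractional parts of $jm/D$, $0\le j<D$, are uniformly distributed on the multiples of $1/q$, for some $q\ge2$. At least a third of them lie in $[1/4,3/4]$. For each such $j$, the interval of radius $1/(12D)$ around $j/D$ lies within one bin of $S_m$. The regression function is at least $1/2$ on one half of this interval and at most $-1/2$ on the other. Hence $b_m\ge1/144$.

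It follows that $D\le D^\star\le2D$. Moreover, for some $\kappa>0$ and with prior probability tending to one:

- under $\pi_+$, every $m\ne2D$ has $R(m)\ge(1+2\kappa)\min R$;
- under $\pi_-$, we have $R(2D)\ge(1+2\kappa)\min R$.

*The priors cannot be distinguished.* Put $\mu=2n/D\le2N^{-\delta}$. Draw a Poisson number of observations with mean $\mu w_\lambda$ in each cell, independently. With probability $1-o(1)$, there are at least $n$ of them, and after a random ordering the first $n$ form an i.i.d. sample. So it suffices to compare the two Poisson mixtures, under which the cells are i.i.d.

In one cell, a sufficient statistic is the number $j$ of points together with the signs $e_i=\xi_ih(X_i)$. The probabilities of $(j,e)$ under the two mixtures differ by
$$\frac{4D}N\,\frac{\mu^j}{j!}\,\mathbb E\big[\psi(w)w^je^{-\mu w}\big]\;2^{-j}\Big[\prod_{i\le j}\Big(1+\frac{e_i}2\Big)+\prod_{i\le j}\Big(1-\frac{e_i}2\Big)-2\Big].$$
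The last bracket vanishes for $j\le1$. After multiplication by $2^{-j}$, its absolute values sum over $e$ to at most $4$. For $2\le j\le J$, expanding the exponential shows that the expectation is $O(\mu^{J+1-j})$. The terms $j>J$ contribute $O(\mu^{J+1})$.

Summing over the cells, the total variation distance is at most $LD\mu^{J+1}=o(1)$. Therefore
$$\mathbb P_{\pi_+}(\widehat m\ne2D)+\mathbb P_{\pi_-}(\widehat m=2D)\ge1-o(1).$$
Under one of the priors, $R(\widehat m)\ge(1+2\kappa)\min R$ thus has probability at least $1/2-o(1)$. The same holds for some distribution in its support. ∎

**Proof of Cor. 1.** The first claim is Thm. 3(i) with $\delta$ small enough.

If $\tau<1-\alpha/2$, apply Thm. 1 with $\delta$ small to the distribution of the previous proof with $D=\lceil N^\alpha\rceil$, $w_\lambda=1$ and $\theta_\lambda=0$. It has unit conditional variance and $D^\star=D$, so its perturbations belong to $\mathcal P_N(\alpha)$.

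If $1-\alpha/2\le\tau<\alpha$, then $\alpha>2/3$, and Thm. 2 applies with the same $D$ and $\delta$ small. ∎

### B.4. A polynomial approximation of the estimator

Fix $m$ and $k$ as in Prop. 3, and let $J=\lceil8/\delta\rceil$, so that $\zeta^J\le LN^{-4}$. For $z=(x,y)$, put
$$c_j(z)=\frac{\rho^{(j+1)}(s_m(x),y)}{j!},\qquad g(u,z)=\sum_{j=0}^Jc_j(z)u^j,\qquad q(u,z)=\sum_{j=2}^Jc_j(z)u^j.$$
The basis $\varphi$ satisfies $P[c_0\varphi]=0$, $P[c_1\varphi\varphi^\top]=I$, $\|P[\varphi\varphi^\top]\|\le L$ and $|\varphi|^2\le LD$.

From now on, $\varphi_i$ and $\varphi'_i$ denote the vectors $\varphi(X_i)$ and $\varphi(X_i')$. Let $\Phi$ and $\Phi'$ be the $k\times D$ matrices with these rows. Put $\beta=P_k[c_0\varphi]$ and $\widehat H=P_k[c_1\varphi\varphi^\top]$. By (6) and $c_1\ge1/\Lambda$,
$$|\beta|\prec\eta,\qquad\|\widehat H-I\|\prec\eta,\qquad\|\Phi\|+\|\Phi'\|\prec\sqrt k.\tag{19}$$

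The Taylor polynomial of $a\mapsto P_k(\gamma(s_m+\varphi\cdot a)-\gamma(s_m))$ is
$$F(a)=\sum_{j=0}^J\frac{P_k[c_j(\varphi\cdot a)^{j+1}]}{j+1}.$$
We consider its gradient descent iterates, defined by $a^0=0$ and
$$a^{t+1}=a^t-\nabla F(a^t)=-\beta-(\widehat H-I)a^t-P_k[\varphi\,q(\varphi\cdot a^t,\cdot)].\tag{20}$$
They are only used in the proof. For fixed $t$, we always have $|a^t|\le N^L$.

The difficulty is to show that the values $\varphi_i\cdot a^t$ are small. The Cauchy–Schwarz inequality only gives $D/\sqrt k$, which is useless when $D>\sqrt k$. We compare iterates computed on neighbouring samples, as Ma *et al.* [18] do for Gaussian and other special designs. Here we control the operator norm of the matrix of all the differences, by means of (8).

**Lemma 1.** *Assume that (Aπ) holds or that $\nu=3/2$. Fix $t\le J+1$, and write $a=a^t$ and $\bar a=\mathbb Ea$. Let $\Delta$ be the $D\times k$ matrix with columns $\Delta_i=a-a_{(i)}$. Then*
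$$|\Delta_i|\prec\frac{\sqrt D}k,\qquad\|\Delta\|\prec\frac1{\sqrt k},\qquad|\bar a|\prec\eta^2,\qquad\varphi(X)\cdot\bar a\prec\zeta.\tag{21}$$
*Moreover, if $X$ is independent of the sample, then for all $i$ and $r$,*
$$|a|\prec\eta,\qquad\varphi(X)\cdot(a-\bar a)\prec\eta,\qquad|\varphi_i\cdot a|+|\varphi_i'\cdot a|+|\varphi_r\cdot a_{(i)}|+|\varphi_i'\cdot a_{(i)}|\prec\zeta.\tag{22}$$

**Proof.** *Step 1: (21) implies (22).* Let $f$ be a deterministic unit vector. We have $\sum_i(f\cdot\Delta_i)^2\le\|\Delta\|^2$, so (9) gives $f\cdot(a-\bar a)\prec k^{-1/2}$.

Taking the coordinate vectors gives $|a|\prec\eta$. Taking $f$ proportional to $\varphi(x)$ gives the second bound, and hence $\varphi(X)\cdot a\prec\zeta$. This applies to $\varphi_i'\cdot a$ and to $\varphi_i\cdot a_{(i)}$, whose two factors are independent. The remaining bounds follow from $|\varphi|\,|\Delta_i|\prec\eta^2$.

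We now prove (21) by induction. It is trivial for $t=0$. Assume it for $a=a^t$, and write $a^+=a^{t+1}$.

*Step 2: the differences.* Let $M=\Phi\Delta$, so that $M_{ri}=\varphi_r\cdot\Delta_i$. From (20),
$$\Delta^+=-(\widehat H-I)\Delta-\frac1k\Phi^\top B-\frac1k\big(\Phi^\top G-\Phi'^\top G'\big).\tag{23}$$
Here
$$B_{ri}=q(\varphi_r\cdot a,Z_r)-q(\varphi_r\cdot a-M_{ri},Z_r),$$
and $G$, $G'$ are diagonal, with entries $g(\varphi_i\cdot a_{(i)},Z_i)$ and $g(\varphi_i'\cdot a_{(i)},Z_i')$. By (22), $\|G\|+\|G'\|\prec1$.

Taylor's formula for the polynomial $q$ gives $B=\sum_{j=1}^JG_jM^{\circ j}$, where the $G_j$ are diagonal with $\|G_j\|\prec1$, and $M^{\circ j}$ is the entrywise power. We have $\|M\|\le\|\Phi\|\,\|\Delta\|\prec1$ and $\max_r|\varphi_r|\max_i|\Delta_i|\prec\eta^2$. By (8), $\|M^{\circ j}\|\prec1$ for each $j\le J$. Thus $\|B\|\prec1$, and (23) gives $\|\Delta^+\|\prec k^{-1/2}$.

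Also $|B_{ri}|\le\Upsilon|M_{ri}|$, so the $i$-th column of $B$ has norm at most $\Upsilon\|\Phi\|\,|\Delta_i|$. The $i$-th column of the last term of (23) is $O_\prec(\sqrt D/k)$. Hence $|\Delta_i^+|\prec\sqrt D/k$.

*Step 3: the mean.* By exchangeability, $\mathbb Ea^+=\bar a-\mathbb E[\varphi_1g(\varphi_1\cdot a,Z_1)]$. Since $a_{(1)}$ is independent of $Z_1$,
$$\mathbb E\big[\varphi_1\big(c_0(Z_1)+c_1(Z_1)\varphi_1\cdot a_{(1)}\big)\big]=\bar a.$$
Therefore $\mathbb Ea^+=-P[\varphi f]$, where $f(Z_1)=\mathbb E[W\mid Z_1]$ and
$$W=q(\varphi_1\cdot a_{(1)},Z_1)+g(\varphi_1\cdot a,Z_1)-g(\varphi_1\cdot a_{(1)},Z_1).$$
The polynomial $q$ vanishes to second order at zero. Using (22) and $\varphi_1\cdot\Delta_1\prec\eta^2$, we get
$$|W|\le\Upsilon\big(\eta^2+(\varphi_1\cdot\bar a)^2\big).\tag{24}$$

Since $\varphi_1\cdot\bar a\prec1$, this implies $|W|\le\Upsilon(\eta^2+|\varphi_1\cdot\bar a|)$. As $|W|\le N^L$, we obtain $\|f\|_2\le\|W\|_2\prec\eta^2+|\bar a|\prec\eta^2$. Hence $|\mathbb Ea^+|\le L\|f\|_2\prec\eta^2$.

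If $\nu=3/2$, this gives $\|\varphi\cdot\mathbb Ea^+\|_\infty\prec\sqrt D\,\eta^2\le\zeta$, and the induction is complete.

If (Aπ) holds, then $\zeta=\eta$, and (24) gives $f(Z_1)\prec\eta^2$. For any $\epsilon>0$, write $f=f_1+f_2$ with $\|f_1\|_\infty\le N^\epsilon\eta^2$ and $\|f_2\|_2\le L_\epsilon N^{-2}$. Then
$$\varphi\cdot\mathbb Ea^+=-\Pi_m(f_1/c_1)-\varphi\cdot P[\varphi f_2].$$
The $L^p$ norm of the first term is at most $L_pN^\epsilon\eta^2$. The second term is uniformly bounded by $L_\epsilon\sqrt DN^{-2}$. Hence $\varphi(X)\cdot\mathbb Ea^+\prec\eta^2\le\zeta$. ∎

### B.5. Expectations and concentration (proof of Prop. 3)

Put $a=a^J$ and $U=-F(a)$. We first work under the assumptions of Lemma 1. Least squares is treated in Step 5.

*Step 1: the expectation of $U$ is a polynomial.* By (20), $a^t$ is a polynomial in the entries of the empirical means $P_k[c_j\varphi^{\otimes(j+1)}]$, $0\le j\le J$. Its coefficients do not depend on $k$, and its degree is at most $(J+1)^{t-1}$. So $U$ is such a polynomial, of degree at most
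$$V_0(\delta):=(J+1)^J+1.$$
For bounded functions $f_1,\dots,f_d$,
$$\mathbb E\prod_{i=1}^dP_kf_i=\sum_\pi\frac{k(k-1)\cdots(k-|\pi|+1)}{k^d}\prod_{S\in\pi}P\Big[\prod_{i\in S}f_i\Big],$$
where $\pi$ ranges over the partitions of $\{1,\dots,d\}$. This is a polynomial in $1/k$ of degree less than $d$. Hence $\mathbb EU=Q_m(1/k)$ for a polynomial $Q_m$ of degree less than $V_0(\delta)$.

*Step 2: $U$ approximates $p_2$.* By (19), (20) and (22),
$$|a^{t+2}-a^{t+1}|\le\Upsilon\zeta\,|a^{t+1}-a^t|.$$
Since $a^1=-\beta$, we obtain
$$|a+\beta|\prec\zeta\eta,\qquad|\nabla F(a)|=|a^{J+1}-a^J|\prec\zeta^J.\tag{25}$$

By (22) and Taylor's formula, the true empirical risk has a gradient of norm at most $N^{-2}$ at $a$, on an overwhelming event. On the ball of radius $1/N$ around $a$, all the values $\varphi_i\cdot a'$ lie in $[-1,1]$, so its Hessian is at least $I/L$ by (Ac) and (19). By convexity, it has a unique global minimizer $\widehat a$, and $|\widehat a-a|\le LN^{-2}$. Using Taylor's formula again,
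$$\widehat s_{m,k}=s_m+\varphi\cdot\widehat a,\qquad p_2-U\prec N^{-2}.\tag{26}$$

*Step 3: first-order values.* By (22), the terms of degree at least three in $F(a)$ are bounded by $\Upsilon\zeta|\Phi a|^2/k\prec\zeta\eta^2$. With (19) and (25),
$$U=-\beta\cdot a-\tfrac12a^\top\widehat Ha+O_\prec(\zeta\eta^2)=\tfrac12|\beta|^2+O_\prec(\zeta\eta^2).$$
Since $\mathbb E|\beta|^2/2=v_m/k$, this proves (10).

Let $u=\varphi\cdot\widehat a$. By (Ac) and the normalization of $\varphi$,
$$\big|p_1-\tfrac12|\widehat a|^2\big|\le L\,P[u^2(1\wedge|u|)].$$
By Lemma 1, $u(X)\prec\zeta$ for an independent $X$. By Markov's inequality, the set $\{x:|u(x)|>N^\epsilon\zeta\}$ thus has $P$-measure at most $N^{-4}$ on an overwhelming event. Since $\|u\|_\infty^2\prec D\eta^2$, the right side above is $O_\prec(\zeta\eta^2)$. Hence $p_1=\frac12|\beta|^2+O_\prec(\zeta\eta^2)$, which gives (11).

*Step 4: concentration.* Write
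$$U_{(i)}-U=\big(F(a)-F(a_{(i)})\big)+\big(F-F_{(i)}\big)(a_{(i)}).$$
By (22), the Hessian of $F$ is $O_\prec(1)$ on the segment from $a$ to $a_{(i)}$. So the first term is bounded by $|\nabla F(a)|\,|\Delta_i|+\Upsilon|\Delta_i|^2\prec D/k^2$. The second term only involves $Z_i$ and $Z_i'$, and is bounded by
$$\frac\Upsilon k\big(|\varphi_i\cdot a|+|\varphi_i'\cdot a|+\eta^2\big).$$
Since $|\Phi a|^2+|\Phi'a|^2\prec k\eta^2=D$ and $k\eta^4\le D$, we get $\sum_i(U-U_{(i)})^2\prec D/k^2$. Now (9) and (26) give (12).

*Step 5: least squares.* Here $q=0$, $F$ is exactly the centered empirical risk, and $p_1=|\widehat a|^2/2$. Steps 1 to 3 then follow from (19) alone, with $\zeta=\eta$. It remains to prove (12).

Let $e$ and $r$ be the vectors with coordinates $Y_i-s(X_i)$ and $(s-s_m)(X_i)$. They are bounded coordinatewise. Let $\widehat\Pi$ be the orthogonal projector onto the column space of $\Phi$. Then
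$$kp_2=e^\top\widehat\Pi e+2e^\top\widehat\Pi r+|\widehat\Pi r|^2.$$
The event $\Gamma=\{\|\widehat H-I\|\le1/2\}$ is overwhelming and depends only on the design.

We have $P[(s-s_m)\varphi]=0$ and $P|(s-s_m)\varphi|^2\le LDb_m$. So on $\Gamma$, by (6),
$$|\widehat\Pi r|^2\le Lk\,\big|P_k[(s-s_m)\varphi]\big|^2\prec Db_m+1.$$
By Hoeffding's inequality given the design, $e^\top\widehat\Pi r\prec Db_m+1$ as well.

Let $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. By (7) given the design, $e^\top\widehat\Pi e-W\prec\sqrt D$, where
$$W=2\operatorname{tr}\big(\widehat H^{-1}P_k[\sigma^2\varphi\varphi^\top]\big)\ \text{ on }\Gamma,\qquad W=0\ \text{ otherwise.}$$
Replacing one observation changes $\widehat H$ and $P_k[\sigma^2\varphi\varphi^\top]$ by at most $LD/k$ in nuclear norm. On $\Gamma$, the operator norms of $\widehat H^{-1}$ and $P_k[\sigma^2\varphi\varphi^\top]$ are bounded. So $|W-W_{(i)}|\le LD/k$ when both samples lie in $\Gamma$. By (9), $W-\mathbb EW\prec D/\sqrt k\le\sqrt D$.

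Hence $p_2-\mathbb EW/k\prec(\sqrt D+Db_m)/k$. By (26), the same holds with $U$ in place of $p_2$. Since $|U|\le N^L$, it also holds with $\mathbb EU=Q_m(1/k)$. This proves (12). ∎

### B.6. Proof of Prop. 2

We match moments, as is done for nonsmooth functionals (see Cai and Low [9]). Let $D=\lfloor\sqrt N\rfloor$ and $\theta=\sqrt{D/N}$, and use the notation of Sect. B.3. Put $G(z)=\mathbb E\operatorname{sign}(z+\mathcal N)$, with $\mathcal N$ standard Gaussian, and
$$H(u)=\tfrac12\sum_{\pm}(1\pm u)\,G\big((1\pm u)/\sqrt2\big).$$

We have $H(0)<G(1)$, and $H(u)\sim|u|$ as $u\to\pm\infty$. So there is $u_0$ such that $\mathbb EH(u)=G(1)$ when $u$ is uniform on $[-u_0,u_0]$. The function $H$ is real analytic and is not a polynomial. Let $J=\lceil1/\delta\rceil$. There is thus a function $\psi$ on $[-u_0,u_0]$, with $|\psi|\le1$, orthogonal to the polynomials of degree at most $J$, such that $\kappa_1=\mathbb E[\psi(u)H(u)]>0$.

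Under the prior $\pi_\pm$, draw $u_1,\dots,u_D$ independently with density proportional to $1\pm\psi$. Let $f(x)=\mathbb E[Y\mid X=x]=\theta(1+u_\lambda h(x))$ on $I_\lambda$.

The excess risk of a classifier $t$ is $\frac12\int(|f|-ft)$, which is at most $\theta(1+u_0)$. By Lyapunov's central limit theorem, the standardized label sums in two distinct bins are asymptotically independent Gaussian variables with unit variance, uniformly in the $u_\lambda$. Their means are $1$ for a cell, and $(1\pm u_\lambda)/\sqrt2$ for a half-cell.

By Chebyshev's inequality, $\theta^{-1}\int ft$ therefore converges in probability to $G(1)$ for the coarse classifier, and to $G(1)\pm\kappa_1$ for the fine one. So each prior makes a different classifier worse by a fixed factor $1+\kappa$, with probability tending to one.

Now take a Poisson sample of mean size $2n$, with $n=\lfloor N^{1-\delta}\rfloor$. In each cell, the counts indexed by half-cell and label are four independent Poisson variables. Their likelihood ratio $\mathcal L_u$ with respect to $u=0$ satisfies
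$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=e^{\mu uu'},\qquad\mu=\frac{2n\theta^2}{D(1-\theta^2)}\le4N^{-\delta}.$$
The squared $L^2$ distance between the two mixtures in one cell is thus
$$4\sum_{j>J}\frac{\mu^j}{j!}\big(\mathbb E[\psi(u)u^j]\big)^2\le L\mu^{J+1}.$$
Over all the cells, the total variation distance is at most $LD\mu^{(J+1)/2}=o(1)$. We conclude as in the proof of Thm. 2. ∎
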